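# A CONVERSE TO THE STRONG LAW FOR SEMI-RECURSIVE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-recursive regression estimates are studied without any moment assumption on the response. For nested partitions whose cells shrink and have non-summable volumes, we prove a dichotomy. Almost surely, at $P_X$-almost every point, either the estimates are unbounded, or the regression function exists there and they converge to it. An explicit series decides which case occurs. The same holds for kernel estimates (bounded kernel with compact support, bounded away from zero near the origin, $h_n\downarrow0$, $\sum h_n^d=\infty$) if $X$ has a density or if $h_{Ln}\le h_n/2$ for some $L$ and all $n$. Partitions and bandwidths may depend on earlier observations. For radially nonincreasing kernels and nonrandom bandwidths the halving condition is exact. Whenever it fails, there is a noiseless model in which the estimates converge almost surely to a wrong finite limit on a set of probability close to one.

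*Key words and phrases:* Nonparametric regression, semi-recursive estimation, strong pointwise consistency, converse of the strong law of large numbers, infinite mean, data-dependent partitions, localization.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $\mu$ be the distribution of $X$. We do not assume that $Y$ is integrable. The regression function $m(x):=E(Y\mid X=x)$ is defined at those $x$ where $E(|Y|\mid X=x)<\infty$. We write $S$ for the closed Euclidean unit ball, $\lambda$ for Lebesgue measure, $I$ for an indicator, and "mod $\mu$" for "at $\mu$-almost every $x$".

A semi-recursive estimate has the form

$$m_n(x):=\frac{\sum_{i=1}^nY_iK_i(x,X_i)}{\sum_{i=1}^nK_i(x,X_i)}\qquad(0/0:=0).\tag{1.1}$$

The kernel version, due to Devroye and Wagner (1980), uses

$$K_n(x,z):=K\big((x-z)/h_n\big).\tag{1.2}$$

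The partitioning version (see Györfi *et al.* (1998)) uses

$$K_n(x,z):=I_{A_n(x)}(z),\tag{1.3}$$

where $A_n(x)$ is the cell containing $x$ in a countable Borel partition $\mathcal P_n$.

Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987) proved almost sure (a.s.) convergence mod $\mu$ of the kernel estimate when $E|Y|^p<\infty$ for some $p>1$. Walk (2001) reached $E|Y|<\infty$ for nested partitions and for kernels comparable to a window. For more general compactly supported kernels he required $E|Y|\ln^+|Y|<\infty$. First moment results for modified estimates are due to Algoet and Györfi (1999), and for nearest neighbor estimates to Walk (2008). See also Kozek *et al.* (1998) and Györfi *et al.* (2002), Chapter 25. Such results are known as strong laws of large numbers for conditional expectations.

Kolmogorov's strong law has a second half. If $E|Y|=\infty$, the sample means are a.s. unbounded. Thus sample means that stay bounded converge, and their limit is correct. We ask whether (1.1) has the same property: *can a semi-recursive estimate settle on a wrong value?* The results above assume integrability, and the question does not seem to have been considered. It does not reduce to Kolmogorov's theorem. The law of the responses used at $x$ changes with $n$, and it can have infinite mean for every $n$ although $m(x)$ is finite.

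Under the usual conditions on the cells, the partitioning estimate has no wrong finite limits, and a series characterizes its points of consistency (Theorem 2.1). The kernel estimate behaves in the same way if $X$ has a density, or if the bandwidths satisfy the *halving condition*

$$h_{Ln}\le h_n/2\quad\text{for some integer }L\ge2\text{ and all }n\tag{1.4}$$

(Theorem 2.2). For radially nonincreasing kernels with compact support, every nonrandom sequence $h_n\downarrow0$ violating (1.4) admits a wrong finite limit (Theorem 2.3). So $h_n=n^{-\gamma}$, $0<\gamma\le1/d$, and $h_n=1/\ln(n+1)$, both covered by Walk's theorem, lie on opposite sides. Finally, no estimate that is consistent for bounded responses can avoid the unbounded alternative (Theorem 2.4).

Our truncation follows Walk (2001). The additional step is a localization: boundedness of the estimates on a set forces a suitably clipped response to be integrable. This step is modeled on stopping arguments for martingales (Doob (1953)) and on the local theory of boundary values of harmonic functions (Calderón (1950), Stein (1961)), from which we also take the use of density points.

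Section 2 contains the statements and Section 3 the proofs.

## 2. Results

We call the partitions or bandwidths *predictable* if $I_{A_n(x)}(z)$, respectively $h_n$, depends on the data only through $(X_i,Y_i)$, $i<n$, and is jointly measurable in all its arguments. Nonrandom choices are predictable. The symbols $P^*$ and $E^*$ denote integration over $(X,Y)$ with the data held fixed.

Put $C_n(x):=A_n(x)$ for (1.3) and $C_n(x):=x+h_nS$ for (1.2), and let

$$U_n(x):=1+\sum_{i=1}^n\mu(C_i(x)).$$

We say that *the dichotomy holds* if, a.s. mod $\mu$, the following statements are equivalent:

(i) $\sup_n|m_n(x)|<\infty$;

(ii) $\sum_nP^*[X\in C_n(x),\ |Y|>U_n(x)]<\infty$;

(iii) $E(|Y|\mid X=x)<\infty$ and $m_n(x)\to m(x)$.

THEOREM 2.1. *Let $(\mathcal P_n)$ be predictable. Assume that a.s. the partitions are nested and*

$$\operatorname{diam}A_n(z)\to0,\qquad\sum_n\lambda(A_n(z))=\infty\qquad\text{for all }z\in\mathbb R^d.$$

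*Then the dichotomy holds for (1.1), (1.3) and every distribution of $(X,Y)$.*

THEOREM 2.2. *Let $K$ be measurable with $\alpha I_{\rho S}\le K\le\beta I_S$ for some $0<\alpha\le\beta<\infty$ and $0<\rho\le1$. Let $(h_n)$ be predictable, with $h_n\downarrow0$ and $\sum h_n^d=\infty$ a.s. The dichotomy holds for (1.1), (1.2) in each of the following cases.*

a) *Condition (1.4) holds a.s., possibly with random $L$, and the distribution of $(X,Y)$ is arbitrary.*

b) *$X$ has a density, and the conditional distribution of $Y$ is arbitrary.*

*Remark 2.1.* In both theorems, $E|Y|<\infty$ implies (ii) a.s. mod $\mu$ (see Section 3). Hence Theorem 2.2 of Walk (2001) extends to partitions grown from earlier observations, including their responses. Also, the logarithm in his Theorem 2.1b) can be dropped in cases a) and b).

*Remark 2.2.* Condition (ii) does not require even local integrability. Let $X$ be uniform on $[0,1]$ and $h_n=n^{-\gamma}$, $0<\gamma\le1$. Let $(r_k)$ enumerate the rationals in $[0,1]$, and put

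$$Y:=\sum_k|X-r_k|^{-1}I_{[0<|X-r_k|<2^{-k}]}.$$

Then $Y<\infty$ a.s., but $EYI_J(X)=\infty$ for every nondegenerate interval $J\subset[0,1]$. Almost every $x$ is irrational and satisfies $|x-r_k|\ge2k^{-2}$ from some index $k_0\ge4$ on. The terms with $k<k_0$ are bounded near $x$. The support of a later term meets $C_n(x)$ only if $n\le k^{2/\gamma}$. Since $\sum2^{-k}k^{2/\gamma}<\infty$, (ii) holds, and the estimate is strongly consistent mod $\mu$.

The next theorem shows what happens without (1.4). The response can be arbitrarily close to integrable.

THEOREM 2.3. *Let $K(x)=H(\|x\|)$, where $H:\mathbb R_+\to\mathbb R_+$ is nonincreasing, $H(+0)>0$, and $H(r)=0$ for $r>1$. Let $h_n\downarrow0$ be a nonrandom sequence violating (1.4). Let $0<\delta<1$, and let $\psi$ be a positive function with $\psi(y)\to\infty$ as $y\to\infty$. Then there are a distribution of $(X,Y)$ and a compact set $Z$ such that $X$ is bounded,*

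$$Y=m(X)\ge0,\qquad E\frac{Y}{\psi(Y)}<\infty,\qquad\mu(Z)\ge1-\delta,\qquad m=0\text{ on }Z,$$

*and*

$$\text{a.s.}\qquad m_n(x)\to m(x)+I_Z(x)\mod\mu.$$

Theorems 2.2a) and 2.3 together give a characterization.

COROLLARY. *Let $K$ be as in Theorem 2.3, and let $h_n\downarrow0$ be nonrandom with $\sum h_n^d=\infty$. The following are equivalent.*

a) *The halving condition (1.4) holds.*

b) *The dichotomy holds for every distribution of $(X,Y)$.*

c) *For no distribution with $E(|Y|\mid X)<\infty$ a.s. does $m_n(X)$ converge with positive probability to a finite limit other than $m(X)$.*

*Remark 2.3.* Condition (1.4) concerns regularity as well as speed. It fails for $h_n=(k!)^{-\gamma}$, $k!\le n<(k+1)!$, although here $h_n=n^{-\gamma+o(1)}$.

One might hope for a different estimate that converges whenever the regression function is finite. There is none.

THEOREM 2.4. *Let $X$ be uniform on $[0,1]^d$. Let $(\hat m_n)$ be any sequence of estimates such that $\hat m_n(X)\to m(X)$ in probability whenever $Y$ is bounded. Then there is a measurable $f:[0,1]^d\to[0,\infty)$ such that, for $Y=f(X)$, a.s. $\limsup_n\hat m_n(x)=\infty$ mod $\mu$.*

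*Remark 2.4.* For the recursive estimate of Révész (1973), (i) does not imply (iii). Take $K=I_S$, gains $a_n$ and bandwidths $h_n$ as in Theorem 2.3 of Walk (2001), and $X$ uniform on $[0,1]^d$. The weight $g_n:=a_nh_n^{-d}K((x-X_n)/h_n)$ is $O(1/n)$ and is nonzero with probability $O(h_n^d)$. Moreover,

$$\varphi(y):=\sum_nh_n^d\min\{1,y^2/n^2\}=o(y)\qquad(y\to\infty).$$

So there is a symmetric $Y$, independent of $X$, with $E\varphi(|Y|)<\infty=E|Y|$. By the three series theorem $\sum g_nY_n$ converges a.s. Formulas (3.18) and (3.19) of that paper and Kronecker's lemma show that the estimate tends to $0$ a.s. mod $\mu$, although the regression function exists nowhere.

## 3. Proofs

Multiplying $K$ by a constant, we assume $0\le K_n\le1$. Put

$$W_n(x):=1+\sum_{i=1}^nE^*K_i(x,X),\qquad\bar m_n(x):=\frac1{W_n(x)}\sum_{i=1}^nE^*K_i(x,X)YI_{[|Y|\le W_i(x)]}.$$

Note that $W_n\le U_n$. Lemma 3.1 is the only place where the randomness of the data enters the proofs of Theorems 2.1 to 2.3. Lemmas 3.2 and 3.3 concern a fixed sequence of partitions or bandwidths.

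LEMMA 3.1. *Fix $x$. The following hold a.s. on the event $[W_n(x)\to\infty]$.*

a) *If $\sup_n|m_n(x)|<\infty$, then $\sum_nP^*[K_n(x,X)|Y|>cW_n(x)]<\infty$ for some $c\in\mathbb N$.*

b) *We have $m_n(x)-\bar m_n(x)\to0$ if*

$$\sum_n\Big(P^*[K_n(x,X)>0,\ |Y|>W_n(x)]+\frac{E^*K_n(x,X)Y^2I_{[|Y|\le W_n(x)]}}{W_n(x)^2}\Big)<\infty.\tag{3.1}$$

PROOF. Let $\mathcal D_n$ be generated by the first $n$ observations. We use two standard facts (Hall and Heyde (1980), Chapter 2).

- Events $B_n\in\mathcal D_n$ occur finitely often if and only if $\sum P(B_n\mid\mathcal D_{n-1})<\infty$, up to a null set.
- For bounded adapted $\xi_n$, the series $\sum(\xi_n-E(\xi_n\mid\mathcal D_{n-1}))$ converges a.s. on $[\sum E(\xi_n^2\mid\mathcal D_{n-1})<\infty]$.

Suppress $x$, and put $w_n:=K_n(x,X_n)$ and $N_n:=w_1+\dots+w_n$. The variable $W_n$ is $\mathcal D_{n-1}$-measurable, and $\sum(W_n-W_{n-1})/W_n^2\le1$. The second fact with $\xi_n=w_n/W_n$ and Kronecker's lemma give $N_n/W_n\to1$.

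If $(m_n)$ is bounded, then $w_nY_n=N_nm_n-N_{n-1}m_{n-1}=O(W_n)$. The first fact, applied for each $c\in\mathbb N$, gives a).

Under (3.1), the first fact gives $w_nY_n=w_nY_nI_{[|Y_n|\le W_n]}$ for all large $n$. The second fact with $\xi_n=w_nY_nI_{[|Y_n|\le W_n]}/W_n$, followed by Kronecker's lemma, gives b). □

In the next two lemmas the partitions or bandwidths are nonrandom. We call the settings of Theorems 2.1, 2.2a) and 2.2b) cases I, II and III. Let $\kappa:=\mu$ in cases I and II, and $\kappa:=\lambda$ in case III. Put

$$q_n(x):=\kappa(C_n(x)),\qquad Q_n(x):=1+\sum_{i=1}^nq_i(x).$$

Let $C_n^\circ(x):=C_n(x)$ and $\alpha:=1$ in case I, and $C_n^\circ(x):=x+\rho h_nS$ otherwise. Thus

$$\alpha I_{C_n^\circ(x)}\le K_n(x,\cdot)\le I_{C_n(x)}.$$

The relations $z\in C_n(x)$ and $z\in C_n^\circ(x)$ are symmetric in $x$ and $z$.

We need two known facts. First,

$$U_n(x)\to\infty\mod\mu.\tag{3.2}$$

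For balls this follows from $\liminf_{r\to0}\mu(x+rS)/r^d>0$ mod $\mu$ (Devroye (1981), proof of Lemma 2.2). For partitions see Walk (2001), proof of Theorem 2.2. Second, for every $\mu$-integrable $f$,

$$\frac1{\mu(C_n(x))}\int_{C_n(x)}|f-f(x)|\,d\mu\to0\mod\mu.\tag{3.3}$$

This follows by applying the differentiation theorem (Mattila (1995), Chapter 2), respectively martingale convergence, to $|f-r|$ for all rational $r$.

LEMMA 3.2. a) *For $\mu$-almost every $x$, the sequences $W_n(x)$, $U_n(x)$, $Q_n(x)$ tend to infinity, and the ratio of any two of them is bounded in $n$.*

b) *There is a constant $\Lambda\ge1$ with $Q_n(z)\le\Lambda Q_n(x)$ whenever $z\in C_n(x)$. In cases II and III this holds whenever $\|z-x\|\le3h_n$.*

PROOF. In case I the three sequences coincide, and $Q_n$ is constant on the cells of $\mathcal P_n$. In case III, $Q_n$ does not depend on $x$, and $\mu(x+rS)/r^d$ has a finite positive limit mod $\mu$. With (3.2), this settles both cases.

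In case II, let $\phi_i(r)\in[0,1]$ be nondecreasing in $r$ and nonincreasing in $i$. For $0<a\le2^k$, $k\in\mathbb N$, we have

$$1+\sum_{i=1}^n\phi_i(ah_i)\le L^k\Big(1+\sum_{i=1}^n\phi_i(h_i)\Big).\tag{3.4}$$

Indeed, if $i\ge L^k$ and $l=\lfloor i/L^k\rfloor$, then $ah_i\le h_l$, so $\phi_i(ah_i)\le\phi_l(h_l)$. Each $l$ occurs at most $L^k$ times, and at most $L^k-1$ indices remain.

Taking $\phi_i(r)=\mu(x+\rho rS)$ and $a=1/\rho$ gives $U_n=O(W_n)$, hence a). If $\|z-x\|\le3h_n$, then $z+h_iS\subset x+4h_iS$ for $i\le n$. So (3.4) gives b) with $\Lambda=L^2$. □

LEMMA 3.3. *Let $G$ be the set of $x$ such that*

$$\sum_nP[X\in C_n^\circ(x),\ |Y|>cU_n(x)]<\infty\quad\text{for some }c<\infty.$$

*For $\mu$-almost every $x\in G$ we have $E(|Y|\mid X=x)<\infty$, $\bar m_n(x)\to m(x)$, and*

$$\sum_nEI_{C_n(x)}(X)\min\{1,Y^2/W_n(x)^2\}<\infty.\tag{3.5}$$

PROOF. For $c\in\mathbb N$ put

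$$\sigma_n(x):=P[X\in C_n^\circ(x),\ |Y|>cQ_n(x)],\qquad G_c:=\Big\{x:\|x\|\le c,\ \sum_n\sigma_n(x)\le c\Big\}.$$

By Lemma 3.2a), the Borel sets $G_c$ cover $G$ up to a $\mu$-null set. Each $G_c$ is, up to a $\mu$-null set, a countable union of compact subsets $F$. In case III, the theorems of Lebesgue and Egorov allow us to require in addition that

$$\sup_{x\in F}\lambda\big((x+rS)\setminus G_c\big)=o(r^d)\qquad(r\to0).\tag{3.6}$$

It suffices to treat one nonempty $F$. Define

$$F_n:=\bigcup_{x\in F}C_n(x),\qquad T(z):=1+\sum_nq_n(z)I_{F_n}(z),\qquad V:=\min\{|Y|,T(X)\}.$$

The sets $F_n$ are Borel and decrease. Hence $T\ge Q_n$ on $F_n$, and $T=\infty$ mod $\mu$ on $F$.

*Step 1.* We show that $ER<\infty$, where

$$R:=\sum_nq_n(X)I_{F_n}(X)I_{[|Y|>c\Lambda Q_n(X)]}.$$

In cases I and II, Fubini's theorem gives

$$ER=\int\sum_nP[X\in C_n(u)\cap F_n,\ |Y|>c\Lambda Q_n(X)]\,\mu(du).\tag{3.7}$$

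We bound the integrand uniformly in $u$.

In case I, suppose the $N$th term is nonzero. Then $A_N(u)$ contains a point $x\in F$. By nestedness $A_n(u)=A_n(x)$ for all $n\le N$, so the first $N$ terms sum to at most $\sum_n\sigma_n(x)\le c$.

In case II, let $x$ be a point of $F$ nearest to $u$. If the $n$th term is nonzero, then $\|u-x\|\le2h_n$, so $C_n(u)\subset x+3h_nS$. By Lemma 3.2b), the integrand is at most

$$\sum_nP[\|X-x\|\le3h_n,\ |Y|>cQ_n(x)].$$

Apply (3.4) with $\phi_n(r)=P[\|X-x\|\le\rho r,\ |Y|>cQ_n(x)]$ and $a=3/\rho\le2^k$. This bounds the sum by $L^k(1+c)$.

In case III, if $z\in F_n$, then $C_n^\circ(z)\subset x+2h_nS$ for some $x\in F$. By (3.6) there is $n_0$ such that

$$\lambda(G_c\cap C_n^\circ(z))\ge\tfrac12\rho^dq_n(z)\qquad(n\ge n_0,\ z\in F_n).$$

The terms of $R$ with $n\ge n_0$ therefore have total expectation at most

$$2\rho^{-d}\int_{G_c}\sum_n\sigma_n\,d\lambda\le2\rho^{-d}c\,\lambda(G_c)<\infty.$$

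The remaining terms are bounded.

*Step 2.* We show that $EV<\infty$. Let $\bar q:=\sup_{n,z}q_n(z)<\infty$. Both indicators in $R$ are nonincreasing in $n$. If the second equals one whenever the first does, then $R=T(X)-1$. Otherwise let $n$ be the first index with $|Y|\le c\Lambda Q_n(X)$. Then

$$R=Q_{n-1}(X)-1\ge|Y|/(c\Lambda)-\bar q-1.$$

In both cases $V\le c\Lambda(R+\bar q+1)$, so $V$ is integrable. Since $V=|Y|$ a.s. on $[X\in F]$, we obtain $E(|Y|\mid X=x)<\infty$ mod $\mu$ on $F$.

*Step 3.* For all $z$ and $y$,

$$\sum_nq_n(z)\min\{1,y^2/Q_n(z)^2\}\le\int_0^\infty\min\{1,y^2/s^2\}\,ds=2|y|.$$

If the sum is restricted to those $n$ with $z\in F_n$, it is also at most $T(z)$. Since $\kappa(F\cap C_n(z))\le q_n(z)I_{F_n}(z)$, it follows that

$$\int_F\sum_nEI_{C_n(x)}(X)\min\{1,Y^2/Q_n(X)^2\}\,\kappa(dx)\le2EV<\infty.$$

Now $\mu\ll\kappa$, and Lemma 3.2 yields (3.5) mod $\mu$ on $F$.

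*Step 4.* For $k\in\mathbb N$ define the $\mu$-integrable functions

$$f_k(z):=E(YI_{[|Y|\le k]}\mid X=z),\qquad g_k(z):=E(VI_{[|Y|>k]}\mid X=z).$$

By Step 2, $f_k\to m$ and $g_k\to0$ mod $\mu$ on $F$. Fix $x\in F$ at which these limits hold, Lemma 3.2a) applies, and (3.3) holds for all $f_k$ and $g_k$.

By Lemma 3.2 there is $a=a(x)\ge1$ such that

$$W_n(x)\le aQ_n(z)\le aT(z)\qquad(n\in\mathbb N,\ z\in C_n(x)).$$

Thus $|Y|\le aV$ on $[X\in C_n(x),\ |Y|\le W_n(x)]$. Once $W_n(x)\ge k$, this gives

$$\begin{aligned}\big|EK_n(x,X)\big(YI_{[|Y|\le W_n(x)]}-f_k(x)\big)\big|&\le\int_{C_n(x)}\big(|f_k-f_k(x)|+ag_k\big)\,d\mu\\&=\big(ag_k(x)+o(1)\big)\mu(C_n(x)).\end{aligned}$$

Summing and dividing by $W_n(x)$, we get

$$\limsup_n|\bar m_n(x)-f_k(x)|\le ag_k(x)\sup_n\frac{U_n(x)}{W_n(x)}.$$

Letting $k\to\infty$ completes the proof. □

PROOF OF THEOREMS 2.1 AND 2.2. By Fubini's theorem, the assertions of Lemma 3.1 hold a.s. mod $\mu$. Fix a realization of the data for which this is so and for which the partitions or bandwidths satisfy the hypotheses. Apply Lemmas 3.2 and 3.3 to the realized partitions or bandwidths.

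For $\mu$-almost every $x$ we then argue as follows. Statement (i) implies $x\in G$, by Lemma 3.1a) and $K_n(x,\cdot)\ge\alpha I_{C_n^\circ(x)}$. Statement (ii) implies $x\in G$ directly. If $x\in G$, then (3.5) implies both (ii) and (3.1), so Lemmas 3.1b) and 3.3 give (iii). Finally, (iii) implies (i). □

PROOF OF REMARK 2.1. For each such realization,

$$\int\sum_nP^*[X\in C_n(x),\ |Y|>Q_n(X)]\,\kappa(dx)=E^*\sum_nq_n(X)I_{[Q_n(X)<|Y|]}\le E|Y|.$$

If this is finite, Lemma 3.2 gives $\mu(G)=1$. □

PROOF OF THEOREM 2.3. We build a Cantor set on which $Y=0$ and place atoms carrying large responses near it. At each stage a cluster splits into a heavy, a medium and a light part, in this order along a line. New large responses are attached to the light part. Because (1.4) fails, there is a long period during which adjacent parts lie in each other's windows but the two outer parts do not. During this period, every point that can receive a new large response also receives many observations from a heavier neighbor. This keeps the jumps of the estimate small.

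*Step 1: parameters.* Rescaling $H$ and the bandwidths, we assume that $H\le1$, $H>0$ on $[0,1)$, and $H=0$ on $(1,\infty)$. Put $\alpha:=H(0.95)$. We work on the first coordinate axis, identified with $\mathbb R$.

Let $\nu(r):=\#\{n:h_n\ge r\}$. Then

$$\limsup_{r\to0}\frac{\nu(1.2r)}{\nu(1.8r)}=\infty.\tag{3.8}$$

Otherwise $\nu(r)\le M\nu(1.5r)$ for some $M$ and all small $r$. This gives $\nu(h_n/2)\le M^2\nu(9h_n/8)<M^2n$ for large $n$, and hence (1.4) for a sufficiently large $L$.

Put $\eta_k:=(k+15)^{-1/2}$, so that $\eta_k\le1/4$, $\sum\eta_k^2=\infty$ and $\sum\eta_k^3<\infty$. Define

$$\pi_k(0):=1-\eta_k-\eta_k^2,\qquad\pi_k(1):=\eta_k,\qquad\pi_k(2):=\eta_k^2.$$

For a word $w\in\{0,1,2\}^k$ write $|w|:=k$ and $c_w:=\prod_{i\le k}\pi_i(w_i)$.

We choose numbers $D_k>0$ and set

$$s_k:=\nu(1.9D_k),\qquad t_k:=\nu(1.1D_k),\qquad u_k:=\nu(D_k/2),\qquad y_k:=2^ks_k.$$

The requirements are:

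(A) $s_1\ge1/\delta$, $D_{k+1}\le D_k/1000$, $s_{k+1}>u_k$, and $\psi(y_k)\ge2^k$;

(B) $\frac\alpha2c_wt_k\ge2^ky_k$ for all words $w$ of length $k$;

(C) for $n\le u_k$ and $i\in\{0,1,2\}$, the function $r\mapsto H(r/h_n)$ has oscillation at most $\eta_k^3$ on $\{r>0:|r-iD_k|\le4D_{k+1}\}$.

They can be met inductively. Requirement (B) is a fixed lower bound on $t_k/s_k$. By (3.8), there are arbitrarily small $r$ such that it holds for all $D_k\in[r,1.05r]$. Avoiding a countable set, we choose $D_k$ so that $H$ is continuous at all $D_k/h_n$ and $2D_k/h_n$. Since $H(+0)$ exists, (C) then holds for all sufficiently small $D_{k+1}$. Requirement (A) only asks that each new distance be small enough.

*Step 2: the distribution.* For $|w|=k\ge0$ put

$$x_w:=\sum_{i\le k}w_iD_i,\qquad J_w:=[x_w-D_{k+1},\,x_w+3D_{k+1}],\qquad z_w:=x_w-D_{k+1}.$$

The interval $J_w$ contains the disjoint sets $\{z_w\}$, $J_{w0}$, $J_{w1}$, $J_{w2}$.

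Let $Z:=\{\sum_k\omega_kD_k:\omega_k\in\{0,1,2\}\}$. Let $\mu_0$ be the law of $\sum_k\omega_kD_k$ for independent digits with laws $\pi_k$. It has no atoms, and $\mu_0(J_w)=c_w$.

For a word $w$ containing a 2, let $j(w)$ be the position of its last 2. Summing over these words, define

$$\mu_1:=\sum_w\frac{c_{w2}}{y_{j(w)}}\,\varepsilon_{z_w},\qquad f(z_w):=y_{j(w)},$$

where $\varepsilon_z$ is the unit mass at $z$. Put $f:=0$ elsewhere.

Let $w$ contain a 2. The atoms in $J_w$ are the points $z_{wv}$, with $v$ possibly empty. If $v$ contains no 2, then $f(z_{wv})=y_{j(w)}$. Otherwise $f(z_{wv})\ge y_{|w|+1}$. Since $\sum\eta_k^2=\infty$, a further digit 2 occurs with probability one. Therefore

$$\int_{J_w}fI_{[f=y_{j(w)}]}\,d\mu_1=\sum_{v\text{ without a }2}c_{wv2}=c_w.\tag{3.9}$$

In particular, if $|v|=j-1$, the atoms in $J_v$ with value $y_j$ all lie in $J_{v2}$ and have total mass $c_v\eta_j^2/y_j$. Consequently,

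$$\mu_1[f=y_j]=\eta_j^2/y_j,\qquad\mu_1(\mathbb R)\le\delta,\qquad\mu_1(J_w)\le2^{1-j(w)}c_w.\tag{3.10}$$

Let $\mu:=(\mu_0+\mu_1)/(1+\mu_1(\mathbb R))$ and $Y:=f(X)$. The normalizing factor lies in $[1/2,1]$. We have $m=f$, $\mu(Z)\ge1-\delta$, and $E(Y/\psi(Y))\le\sum_j2^{-j}$.

For $|w|=k\ge1$, the part of the support of $\mu$ outside $J_w$ has distance at least $0.99D_k$ from $J_w$. Hence

$$K_n(x,\cdot)=0\text{ on }\operatorname{supp}\mu\setminus J_w\qquad(x\in J_w,\ n>u_k).\tag{3.11}$$

Every atom $z_w$ is isolated in the support, so $m_n(z_w)\to f(z_w)$ a.s.

It remains to consider $x=\sum_k\omega_kD_k\in Z$. For $\mu_0$-almost every $x$, infinitely many digits equal 2, and

$$\sum_j\big(\eta_j^2I_{[\omega_j=1]}+\eta_jI_{[\omega_j=2]}\big)<\infty,\tag{3.12}$$

because this sum has $\mu_0$-integral $2\sum\eta_j^3$. Fix such an $x$, suppress it from the notation, and put

$$p_n:=EK_n(x,X),\qquad b_n:=EK_n(x,X)YI_{[Y\le W_n]}.$$

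Let $v:=\omega_1\cdots\omega_{k-1}$. For $n\le u_k$ we have $K_n(x,\cdot)\ge\alpha$ on $J_{v\omega_k}$. For $n\le t_k$ this also holds on $J_{vi}$ with $|i-\omega_k|=1$. Thus

$$\begin{aligned}p_n&\ge\tfrac\alpha2c_v\pi_k(\omega_k)&&(n\le u_k),\\p_n&\ge\tfrac\alpha2c_v\pi_k(\omega_k-1)&&(n\le t_k,\ \omega_k\ge1).\end{aligned}\tag{3.13}$$

With (A) and (B), this gives

$$W_{t_k}\ge2^ky_k,\qquad W_{u_k}\le1+u_k<y_{k+1}.\tag{3.14}$$

In particular $W_n\to\infty$.

*Step 3: $\bar m_n(x)\to1$.* Let $u_{k-1}<n\le u_k$, with $k$ so large that $v=\omega_1\cdots\omega_{k-1}$ contains a 2. By (3.14), $y_{k-1}\le W_n<y_{k+1}$. By (3.11), only $z_v$ and the three intervals $J_{vi}$ contribute to $p_n$ and $b_n$.

By (C), on $J_{vi}\setminus\{x\}$ the function $K_n(x,\cdot)$ lies in an interval $[\beta_i,\beta_i+\eta_k^3]$ with $\beta_i\ge0$. Before normalization the contributions are as follows.

- By (3.10), $J_{vi}$ contributes to $p_n$ between $\beta_ic_{vi}$ and $(\beta_i+\eta_k^3)(1+2^{1-j(v)})c_{vi}$.
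- By (3.9), it contributes to $b_n$ between $\beta_ic_{vi}$ and $(\beta_i+\eta_k^3)c_{vi}$, with one exception. If $i=2$ and $W_n<y_k$, this contribution, of size at most $c_v\eta_k^2$, is absent. The exception requires $n<t_k$.
- The atom $z_v$ contributes at most $c_v\eta_k^2$ to either quantity.

It follows that

$$|b_n-p_n|\le2^{1-j(v)}p_n+2c_v\eta_k^3+2c_v\eta_k^2.\tag{3.15}$$

Suppose that $\omega_k=2$ and $n>t_k$. Then the exception does not occur, and $|x-z_v|>2D_k>h_n$. So the last term of (3.15) can be omitted, while $p_n\ge\alpha c_v\eta_k^2/2$ by (3.13). In all other cases (3.13) gives $p_n\ge\alpha c_v\eta_k/2$. Hence in every case

$$|b_n/p_n-1|\le2^{1-j(v)}+8\eta_k/\alpha.$$

The right side tends to zero, because infinitely many digits equal 2. The Toeplitz lemma now gives $\bar m_n(x)\to1$. Also $B:=\sup_nb_n/p_n<\infty$.

*Step 4: verification of (3.1).* Let $r_{nj}$ be the contribution of $[Y=y_j]$ to the $n$th term of (3.1). Then

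$$r_{nj}\le P[K_n(x,X)>0,\ Y=y_j]\min\{1,y_j^2/W_n^2\}.$$

We split the sum over $n$ into three ranges. By (3.10),

$$\sum_{n\le s_j}r_{nj}\le s_j/y_j=2^{-j}.$$

Next let $s_j<n\le t_j$ and $v=\omega_1\cdots\omega_{j-1}$. By (A) and (3.11), the relevant atoms lie in $J_{v2}$, and their probability is at most $c_v\eta_j^2/y_j$. If $\omega_j=0$, their distance from $x$ exceeds $1.9D_j>h_n$, so $r_{nj}=0$. If $\omega_j\ge1$, then (3.13) gives $W_n\ge an$ with $a:=\frac\alpha2c_v\pi_j(\omega_j-1)$. Since $\sum_n\min\{1,y_j^2/(an)^2\}\le2y_j/a$, we obtain in all cases

$$\sum_{s_j<n\le t_j}r_{nj}\le\frac8\alpha\big(\eta_j^2I_{[\omega_j=1]}+\eta_jI_{[\omega_j=2]}\big).$$

Finally, for $n>t_j$ we have $y_j\le W_n$, so $r_{nj}\le y_jb_n/W_n^2$. By (3.14),

$$\sum_{n>t_j}r_{nj}\le By_j\sum_{n>t_j}\frac{p_n}{W_n^2}\le\frac{By_j}{W_{t_j}}\le B2^{-j}.$$

Summing over $j$ and using (3.12) proves (3.1). Lemma 3.1b) and Step 3 give $m_n(x)\to1$ a.s., and Fubini's theorem finishes the proof. □

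PROOF OF THEOREM 2.4. We use a randomization familiar from slow convergence results (compare Devroye (1982)). Write $P_g$ for probabilities in the model $Y=g(X)$. Starting with $f_0:=0$ and $n_0:=1$, we construct bounded functions $f_k\ge f_{k-1}$ and integers $n_k>n_{k-1}$ such that

$$\lambda[f_k\ne f_{k-1}]\le2^{-k}/n_{k-1},\qquad P_{f_k}[\hat m_{n_k}(X)\le k]\le2^{1-k}.\tag{3.16}$$

Put $l:=2^kn_{k-1}$. Consider the bounded response $f_{k-1}(X)+(k+1)l\xi$, where $\xi$ is a Bernoulli variable with mean $1/l$, independent of $X$. Its regression function is at least $k+1$. So there is $n_k>n_{k-1}$ with $P[\hat m_{n_k}(X)\le k]\le2^{-k}$ in this model.

Divide the cube into $2^kn_k^2$ cells of equal volume, and each cell into $l$ pieces of equal volume. Select one piece in each cell, uniformly and independently, and let $B$ be their union. Then $\lambda(B)=1/l$.

With probability at least $1-2^{-k}$, the points $X_1,\dots,X_{n_k}$ lie in different cells. Given such points and $X$, the variables $I_B(X_i)$ are independent Bernoulli variables with mean $1/l$. Hence $f_k:=f_{k-1}+(k+1)lI_B$ satisfies the second inequality in (3.16) on average over $B$, and therefore for some fixed $B$.

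By (3.16), the sequence $(f_k(x))$ is eventually constant for almost every $x$. Let $f$ be its limit, set to zero on the exceptional set. The first $n_k$ responses under $f$ and $f_k$ differ with probability at most

$$n_k\sum_{j>k}2^{-j}/n_{j-1}\le2^{-k}.$$

Thus $P_f[\hat m_{n_k}(X)\le k]\le3\cdot2^{-k}$. The Borel–Cantelli lemma and Fubini's theorem give the assertion. □
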